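# Counting Competitive Arms in Random Structured Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a structured bandit, the mean rewards of $K$ arms are known functions of a hidden parameter. The UCB-C algorithm pulls only the $C$ *competitive* arms more than $O(1)$ times, and its regret is bounded when $C=1$. We ask how large $C$ is for a typical structure. When the mean functions are independent copies of a smooth unit-variance Gaussian process in $d$ dimensions, we show that $C$ has an explicit limit law as $K\to\infty$, which depends on $d$ alone. Bounded regret is possible with limiting probability $\ln 2$ for a scalar parameter, and $(3/2+o(1))2^{-d}$ in high dimension. In the remaining cases the optimal regret is of order $\sqrt{\log K}\log T$, and UCB-C attains this order. For linear rewards on the sphere, bounded regret has probability at least $2^{-d}$ for every $K$ and every rotation-invariant feature distribution. Maximizing this probability over unit-norm features is the sphere packing problem, up to a factor $O(d\log d)$.

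## 1 Introduction

In the classical multi-armed bandit problem [3], every sub-optimal arm must be pulled $\Omega(\log T)$ times in $T$ rounds. This can change when the mean rewards are known functions $\mu_k(\theta)$ of a shared unknown parameter. Samples of the optimal arm $k^*$ confine the true parameter $\theta^*$ to the level set
$$\Theta^*=\{\theta:\mu_{k^*}(\theta)=\mu_{k^*}(\theta^*)\}.$$
An arm that is worse than $k^*$ throughout this set can be dismissed at a bounded cost.

Gupta, Joshi and Yağan [1] call the remaining arms *competitive*. If there are $C$ of them, including $k^*$, their UCB-C algorithm has regret $(C-1)\,O(\log T)+O(1)$. They show by example that $C$ can be smaller than $K$, suggest that $C=1$ is common, and leave the case of many arms for future work.

The value of this reduction depends on the size of $C$, which can be anything from $1$ to $K$. This leads to our question: **how many arms are competitive in a typical structure, and how often is the answer one?** We are not aware of an earlier result on the distribution of $C$.

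**Main Contributions.**

1) We find the limit law of $C$ for Gaussian mean functions (Theorem 1). It does not depend on the covariance kernel. For a scalar parameter it has mean $3/2$ and gives probability $\ln 2$ to $C=1$. In high dimension the typical value of $C$ is $(2.20\ldots+o(1))^d$.

2) We show that on such structures UCB-C is optimal up to a factor that does not grow with $K$ (Theorem 2).

3) We locate the number of arms at which this behavior begins (Theorem 3). On a parameter set of volume $V$ the threshold is $K\asymp V(\log V)^{d/2}$. Bounded regret has vanishing probability *below* the threshold, so adding arms makes it more likely.

4) For generalized linear rewards we prove a sharp distribution-free bound $\Pr(C=1)\ge 2^{-d}$ (Theorem 4). We also show that sphere packing limits what can be gained by designing the arms (Theorem 5).

## 2 Problem Formulation

### 2.1 System Model

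The player knows a compact metric space $\Theta$ and continuous functions $\mu_1,\dots,\mu_K:\Theta\to\mathbb R$. Pulling arm $k$ returns an independent $\mathcal N(\mu_k(\theta^*),\sigma^2)$ reward. In all our models the optimal arm $k^*$ is almost surely unique. Write $\Delta_k=\mu_{k^*}(\theta^*)-\mu_k(\theta^*)$, and let $n_k(T)$ be the number of pulls of arm $k$. The regret is
$$\mathrm{Reg}(T)=\sum_k\Delta_k\,\mathbb E[n_k(T)].$$
This expectation is taken with the mean functions and $\theta^*$ held fixed. An algorithm is *uniformly good* if its regret is $o(T^a)$ for every $a>0$ and every parameter in $\Theta$. Logarithms are natural.

**Definition 1 (Competitive arm [1]).** *Arm $k$ is non-competitive if, for some $\epsilon>0$, we have $\mu_{k^*}(\theta)>\mu_k(\theta)$ whenever $|\mu_{k^*}(\theta)-\mu_{k^*}(\theta^*)|<\epsilon$. Otherwise it is competitive. The set of competitive arms is $\mathcal C$, and $C=|\mathcal C|$.*

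By compactness and continuity,
$$k\in\mathcal C\iff \max_{\theta\in\Theta^*}\mu_k(\theta)\ge\mu_{k^*}(\theta^*).\tag{1}$$
We call arm $k$ *strictly competitive* if this inequality is strict.

In each round, UCB-C builds a confidence set for $\theta^*$ from the most-pulled arm. It then runs UCB, with exploration parameter $\alpha$, on the arms that are optimal somewhere in that set. Two known results connect (1) to regret.

**Fact 1 ([1, Theorem 3]).** *For $\alpha>3$, UCB-C satisfies*
$$\mathrm{Reg}(T)\le\sum_{k\in\mathcal C\setminus\{k^*\}}\frac{8\alpha\sigma^2}{\Delta_k}\log T+O(1)\qquad\text{as }T\to\infty.$$

**Fact 2 (One constraint of the lower bound in [4], [5, Theorem 1]).** *If $k^*$ is sub-optimal at some $\theta'\in\Theta^*$, every uniformly good algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\ge\min_{k\ne k^*}\frac{2\sigma^2\Delta_k}{(\mu_k(\theta')-\mu_k(\theta^*))^2}.$$

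Thus, apart from ties in (1), a uniformly good algorithm can have bounded regret exactly when $C=1$.

### 2.2 Connections with Previously Studied Models

**Conditions for bounded regret [1, 2, 6, 7, 8].** Lattimore and Munos [2] proved bounded regret under the condition that we write as $C=1$. Later algorithms [6, 7, 8] also adapt to such instances. These results concern a given structure. We determine how frequently their condition holds.

**Linear bandits [9, 10, 11].** Optimistic algorithms can be arbitrarily far from the lower bound on constructed instances [9]. Theorem 2 gives a contrasting result for random instances. Diverse contexts can reduce the need for exploration [10, 11], but our model has no contexts.

**Gaussian extremes [12, 13, 14].** It is known that the highest of many smooth Gaussian processes look locally like a Poisson family of paraboloids. We use this idea and prove the version we need. The additional step is to compare the arms on a random set, the level set of the winner. The function $w_d$ below is an integral of the kind known as the Wills functional [15].

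**Inballs and packings [16, 17, 18, 19].** The limit $2^{-d}$ for uniform features corresponds to the classical inradius law of a Poisson–Voronoi cell (see [16]). Large inradii of weighted cells are studied in [17]. What Theorem 4 adds is an inequality for every $K$ and every radial distribution. The configurations in Theorem 5 are *Minkowski arrangements*, meaning that no ball contains the center of another in its interior. Fejes Tóth [18] showed that congruent discs are optimal in the plane; see [19] for later work. Theorem 5 is an approximate counterpart on spheres of every dimension.

### 2.3 Intuition for a Scalar Parameter

When $K$ is large, the best arm at $\theta^*$ is close to an unusually high peak of its mean function. Its level set therefore has two points, $\theta^*$ and a mirror point on the other side of the peak. Regret is bounded if the same arm wins at both.

If the points nearly coincide, it almost certainly does. If they are far apart, the maxima over arms at the two points are nearly independent, and it does so with probability $1/2$. In general the probability is $1/w$, where $w\in[1,2]$ is the effective number of independent points. We will see that $w$ is uniform on $[1,2]$, which gives $\int_1^2dw/w=\ln2$.

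## 3 The Number of Competitive Arms

Fix $\Theta$ and $\theta^*$. The mean functions are drawn at random and then revealed to the player.

**Assumption 1.** *The functions $\mu_1,\dots,\mu_K$ are independent copies of a centered Gaussian process $\mu$ with continuous paths and unit variance, such that:*

*(i) the correlation $\rho(\theta)=\mathbb E[\mu(\theta)\mu(\theta^*)]$ is less than $1$ for all $\theta\ne\theta^*$;*

*(ii) a neighborhood of $\theta^*$ has coordinates in an open subset of $\mathbb R^d$, in which the paths are continuously differentiable and $\nabla\mu(\theta^*)$ has nonsingular covariance.*

This covers the squared-exponential and Matérn-5/2 kernels on a cube, with $\theta^*$ in the interior. It also covers linear rewards with standard Gaussian features and $\Theta$ the unit sphere in $\mathbb R^{d+1}$.

For $r\ge0$ define
$$w_d(r)=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{-(|y|-r)^2/2}\,dy.$$
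Let $R$ be the length of a standard Gaussian vector in $\mathbb R^d$, and put $W=w_d(R)$.

**Theorem 1 (Limit law).** *Under Assumption 1, as $K\to\infty$, $C$ converges in distribution to a finite random variable $C_\infty$ with*
$$\Pr(C_\infty=n)=\mathbb E\left[\frac1W\Big(1-\frac1W\Big)^{n-1}\right],\qquad n\ge1.$$
*With probability tending to one, every competitive sub-optimal arm is strictly competitive. Hence the probability that bounded regret is possible tends to $p_d=\mathbb E[1/W]$.*

**Corollary 1 (Scalar and high-dimensional parameters).**

*(a) For $d=1$,*
$$\Pr(C_\infty=n)=\sum_{j\ge n}\frac1{j2^j},\qquad p_1=\ln 2,\qquad \mathbb E[C_\infty]=\frac32.$$

*(b) Let $\varphi=(1+\sqrt5)/2$. As $d\to\infty$,*
$$p_d\sim\tfrac32\,2^{-d},\qquad C_\infty^{1/d}\to\varphi e^{1/(2\varphi)}=2.20\ldots\ \text{ in probability}.$$

**Dimension Reduction.** With a scalar parameter, the limiting probabilities of one, two and three competitive arms are about $0.693$, $0.193$ and $0.068$. So UCB-C reduces a problem with arbitrarily many arms to at most three arms about 95% of the time. In high dimension, each further coordinate of $\theta$ roughly halves the chance of bounded regret.

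## 4 Regret Analysis and Bounds

A small value of $C$ does not by itself make UCB-C near-optimal. One of the many non-competitive arms might be a much cheaper source of information, as in the examples of [8, 9]. For a random structure, such arms can save only a bounded factor.

**Theorem 2 (Optimal order of regret).** *Let Assumption 1 hold and let $\alpha>3$. For every $\epsilon>0$ there is a constant $A$, depending only on $\epsilon$ and the model $(\Theta,\theta^*,\mu)$, with the following property. For all large $K$, with probability at least $1-\epsilon$, one of two cases occurs.*

*(i) $C=1$, and UCB-C has bounded regret.*

*(ii) $C>1$, and for every uniformly good algorithm $\pi$,*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^{\pi}(T)}{\log T}\ge\frac{\sigma^2\sqrt{\log K}}{A},\qquad \limsup_{T\to\infty}\frac{\mathrm{Reg}^{\text{UCB-C}}(T)}{\log T}\le A\alpha\sigma^2\sqrt{\log K}.$$

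For comparison, all gaps are $O(\sqrt{\log K})$ with high probability. The unstructured coefficient $\sum_{k\neq k^*}2\sigma^2/\Delta_k$ of [3] is therefore $\Omega(\sigma^2K/\sqrt{\log K})$.

**Remark 1 (Order of limits).** Theorem 2 concerns the coefficient of $\log T$ on each realized structure. It gives no bound on how the $O(1)$ term in Fact 1 depends on $K$.

We next ask how large $K$ must be relative to the parameter set.

**Theorem 3 (Threshold in the number of arms).** *Let $\mu$ be a stationary centered Gaussian process on $\mathbb R^d$ with unit variance, continuously differentiable paths, nonsingular gradient covariance and compactly supported covariance function. Let the arms be independent copies of $\mu$ on a cube $\Theta$ of volume $V_K\ge1$ centered at $\theta^*$. Put*
$$\lambda_K=\frac{V_K(\log K)^{d/2}}{K},$$
*and let $K\to\infty$.*

*(a) If $\lambda_K\to0$, the conclusions of Theorems 1 and 2 hold.*

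*(b) If $\lambda_K\to\infty$, the number of strictly competitive arms tends to infinity in probability. In particular, the probability that bounded regret is possible tends to zero.*

More arms help because they raise the optimal mean. A higher value is rarer along the optimal arm's own mean function, so it says more about where $\theta^*$ is.

## 5 Variants for Linear Rewards

We now turn to bounds that need neither a Gaussian law nor a limit in $K$. Let $\Theta=S^d$ be the unit sphere in $\mathbb R^{d+1}$, with $d\ge1$, and let
$$\mu_k(\theta)=f(\langle x_k,\theta\rangle),$$
where $f$ is continuous and strictly increasing. Ties in (1) have probability zero in both models below.

### 5.1 Random Features

**Theorem 4 (Distribution-free bound).** *Let $x_1,\dots,x_K$ be i.i.d. from a rotation-invariant distribution with no atom at the origin. For every $K$ and $\theta^*$,*
$$\Pr(C=1)\ge2^{-d}.$$
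*For features uniform on $S^d$, $\Pr(C=1)\to2^{-d}$ as $K\to\infty$.*

### 5.2 Designed Features

Now let $x_1,\dots,x_K$ be distinct unit vectors of our choice, and let $\theta^*$ be uniform on $S^d$. Two antipodal arms give $C=1$ almost surely, so the question is only meaningful at a prescribed resolution. Let $D_k$ be the angle from $x_k$ to the nearest other arm. Define $P_d(\tau)$ as the supremum of $\Pr(C=1)$ over all designs, of any size $K\geq2$, with $\max_kD_k\le\tau$.

Let $v(t)$ be the normalized measure of a cap of angular radius $t$. Let $N(t)$ be the largest number of points on $S^d$ with pairwise angles at least $t$. Then
$$\delta_d(\tau)=\sup_{0<t\le\tau}N(t)\,v(t/2)$$
is the best density of a packing by congruent caps of radius at most $\tau/2$.

**Theorem 5 (Design and sphere packing).** *For every $d\ge1$ and $0<\tau\le\pi$,*
$$\delta_d(\tau)\le P_d(\tau)\le e^2\big(1+(d+1)\log d\big)\,\delta_d(\tau).$$

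As $\tau\to0$, $\delta_d(\tau)$ tends to the sphere packing density of $\mathbb R^d$, which is at most $2^{-(0.599+o(1))d}$ [20]. Bounded regret is therefore exponentially rare for every sufficiently fine design.

## 6 Concluding Remarks

For smooth Gaussian structures, the number of competitive arms is governed by the dimension of the parameter and stays bounded in probability as arms are added. The suggestion in [1] that bounded regret is common holds for a scalar parameter and fails exponentially fast as the dimension grows.

Our Gaussian results assume that the mean and variance of the process are constant over $\Theta$. We have not treated the critical case $\lambda_K\to\lambda\in(0,\infty)$ of Theorem 3. We also do not know whether the factor $O(d\log d)$ in Theorem 5 can be removed.

# SUPPLEMENTARY MATERIAL

## A Proofs for Gaussian Structures

We construct the structures for all $K$ on one probability space, in such a way that $\mathcal C$ is eventually constant.

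Choose coordinates in which $\theta^*=0$ and $\nabla\mu(0)\sim\mathcal N(0,I)$. As $\theta\to0$, the ratio $(\mu(\theta)-\mu(0)-\theta\cdot\nabla\mu(0))/|\theta|$ tends to zero almost surely. Being Gaussian, it also tends to zero in $L^2$. Hence
$$1-\rho(\theta)=\tfrac12\mathbb E(\mu(\theta)-\mu(0))^2=\tfrac12|\theta|^2(1+o(1)).\tag{2}$$
Fix $\eta>0$ such that the closed $\eta$-ball lies in the coordinate neighborhood and $|\theta|^2/4\le1-\rho(\theta)\le|\theta|^2$ on it. Outside this ball, $1-\rho$ is bounded away from zero, by compactness and Assumption 1(i).

The process $Y=\mu-\mu(0)\rho$ is independent of $\mu(0)$. It vanishes at $0$, and by (2) its gradient there is $\nabla\mu(0)$. Let $Y_1,Y_2,\dots$ be independent copies of $Y$, and set
$$\xi_j=\nabla Y_j(0),\qquad M_j=\sup_{0<|\theta|\le\eta}\frac{|Y_j(\theta)|}{|\theta|}.$$

Independently, let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Let $\Psi$ be the standard normal tail function. For each $K$ and $j\le K$ define
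$$X_j=\Psi^{-1}(\Gamma_j/\Gamma_{K+1}),\qquad \mu_j=X_j\rho+Y_j.$$
The ratios $\Gamma_j/\Gamma_{K+1}$ are distributed as uniform order statistics. So this is the structure of Assumption 1, with the arms sorted by decreasing mean at $\theta^*$. Write
$$u=X_1,\qquad\Delta_j=u-X_j,\qquad a_j=\log(\Gamma_j/\Gamma_1).$$
The variables $X_j,u,\Delta_j$ depend on $K$, while $Y_j,\xi_j,M_j,a_j$ do not.

**Lemma 1.** *Almost surely:*

*(a) as $K\to\infty$, $u\sim\sqrt{2\log K}$, and for each fixed $j$, $X_j/u\to1$ and $u\Delta_j\to a_j$;*

*(b) for all large $K$ and all $j\le K$, $u\Delta_j\ge a_j/2$ and $|X_j|\le2u$;*

*(c) as $j\to\infty$, $a_j\sim\log j$ and $M_j=O(\sqrt{\log j})$.*

*Proof.* Since $\Gamma_n/n\to1$, we have $a_j\sim\log j$. For fixed $j$ we also have $\Psi(X_j)\sim\Gamma_j/K$, so $X_j\sim\sqrt{2\log K}$.

The normal hazard rate $h=-\Psi'/\Psi$ is increasing, and $h(x)\sim x$ as $x\to\infty$. From $a_j=\int_{X_j}^uh(x)\,dx$ we get
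$$h(X_j)\Delta_j\le a_j\le h(u)\Delta_j.$$
This gives the rest of (a) and the first claim of (b).

Next, $\Pr(X_K<-\sqrt{6\log K})\le K^{-2}$. The Borel–Cantelli lemma and (a) give the second claim of (b).

Finally, $M_1$ is the supremum of the absolute value of an almost surely bounded Gaussian process. It has a Gaussian tail by the Borell–TIS inequality, and Borel–Cantelli gives $M_j=O(\sqrt{\log j})$. □

For $|z|\le\eta u$, define the rescaled mean functions
$$g_j(z)=u\big(\mu_j(z/u)-u\big)=-u\Delta_j-uX_j\big(1-\rho(z/u)\big)+uY_j(z/u).$$
By (2) and Lemma 1(a), for each fixed $j$, uniformly on bounded sets,
$$g_j(z)\to G_j(z)=-a_j+\tfrac12\big(|\xi_j|^2-|z-\xi_j|^2\big).\tag{3}$$
By Lemma 1(b), for all large $K$, all $j\le K$ and all $|z|\le\eta u$,
$$g_j(0)\le-a_j/2,\qquad|g_j(z)-g_j(0)|\le2|z|^2+M_j|z|.\tag{4}$$

**Lemma 2.** *Let $B=4M_1$. Almost surely, $\Theta^*\subseteq\{|\theta|\le B/u\}$ for all large $K$, and $u\Theta^*$ converges in Hausdorff distance to the sphere*
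$$S=\{z:|z-\xi_1|=|\xi_1|\}.$$

*Proof.* A point $\theta$ lies in $\Theta^*$ exactly when $u(1-\rho(\theta))=Y_1(\theta)$. Since $Y_1$ is bounded and $u\to\infty$, there is eventually no solution outside the $\eta$-ball. A solution inside it satisfies $u|\theta|^2/4\le M_1|\theta|$. This proves the first claim.

Hence $u\Theta^*$ is the zero set of $g_1$ and stays bounded. By (3), its limit points are zeros of $G_1$, which are the points of $S$. Conversely, $\xi_1\ne0$ almost surely, so $G_1$ takes both signs in every ball centered on $S$. For large $K$ the same is true of $g_1$, which then has a zero in that ball. Compactness of $S$ completes the proof. □

**Proof of Theorem 1.** By Lemma 1(c), there is a finite random $J$, not depending on $K$, such that
$$-a_j/2+2B^2+BM_j<0\qquad\text{for all }j>J.$$
By (1), (4) and Lemma 2, no arm $j>J$ is competitive once $K$ is large.

For $2\le j\le J$, (3) and Lemma 2 give
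$$\max_{u\Theta^*}g_j\to\max_SG_j=b(\xi_j)-a_j,\qquad\text{where }b(x)=\tfrac12\big(|x|^2-\operatorname{dist}(x,S)^2\big).$$
The same convergence holds for each fixed $j>J$, where the limit is negative. All these limits are almost surely nonzero, because $a_j$ has a density and is independent of $(\xi_1,\xi_j)$. Therefore, almost surely, for all large $K$,
$$\mathcal C=\mathcal C_\infty:=\{1\}\cup\{j\ge2:\Gamma_j<\Gamma_1e^{b(\xi_j)}\},\tag{5}$$
and every sub-optimal arm in this set is strictly competitive.

It remains to find the law of $C_\infty=|\mathcal C_\infty|$. Note that $b\ge0$ because $0\in S$. Condition on $\Gamma_1$ and $\xi_1$. The pairs $(\Gamma_j,\xi_j)_{j\ge2}$ form a unit-rate Poisson process on $(\Gamma_1,\infty)$ with independent standard Gaussian marks. Moreover,
$$\mathbb E\big[e^{b(\xi_2)}\mid\xi_1\big]=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(x,S)^2/2}\,dx=w_d(|\xi_1|)=W.$$
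So $C_\infty-1$ is conditionally Poisson with mean $\Gamma_1(W-1)$. Integrating over the exponential variable $\Gamma_1$ gives
$$\Pr(C_\infty=n\mid\xi_1)=\int_0^\infty e^{-sW}\frac{(s(W-1))^{n-1}}{(n-1)!}\,ds=\frac{(W-1)^{n-1}}{W^n}.$$
The statement about bounded regret follows from Facts 1 and 2. □

**Proof of Theorem 2.** Take $K$ large enough that (4), (5) and the inclusion in Lemma 2 hold. If $C_\infty=1$, case (i) follows from Fact 1. Suppose that $C_\infty>1$.

By Fact 1 and Lemma 1(a), the coefficient of $\log T$ for UCB-C is at most
$$(8+o(1))\,\alpha\sigma^2u\sum_{j\in\mathcal C_\infty\setminus\{1\}}\frac1{a_j}.$$
The sum is finite and does not depend on $K$.

For the lower bound, set
$$Q=\sup_{j\ge2}\frac{(2B^2+BM_j)^2}{a_j},$$
which is finite by Lemma 1(c). Since some arm is strictly competitive, arm 1 is sub-optimal at a point $\theta'=z/u\in\Theta^*$ with $|z|\le B$. By (4) and Lemma 1(b), *every* arm $2\le j\le K$ satisfies
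$$(\mu_j(\theta')-\mu_j(0))^2=\frac{(g_j(z)-g_j(0))^2}{u^2}\le\frac{Qa_j}{u^2}\le\frac{2Q\Delta_j}{u}.$$
By Fact 2, the coefficient of any uniformly good algorithm is at least $\sigma^2u/Q$.

Since $u\sim\sqrt{2\log K}$, there are almost surely finite $A_0$ and $K_0$ such that the conclusion holds with constant $A_0$ for all $K\ge K_0$. Choose $A$ with $\Pr(A_0>A)\le\epsilon/2$, and take $K$ so large that $\Pr(K_0>K)\le\epsilon/2$. □

## B Evaluating the Limit Law

**Proof of Corollary 1(a).** For $d=1$ we have $w_1(r)=2(1-\Psi(r))=1+\Pr(R\le r)$. Hence $W$ is uniform on $[1,2]$, and $\mathbb E[C_\infty]=\mathbb E[W]=3/2$. Substituting $y=1-1/w$ gives
$$\Pr(C_\infty=n)=\int_1^2\frac{(1-1/w)^{n-1}}{w}\,dw=\int_0^{1/2}\frac{y^{n-1}}{1-y}\,dy=\sum_{j\ge n}\frac1{j2^j}.\qquad\square$$

**Proof of Corollary 1(b).** Put $n=d-1$ and
$$L_r(s)=n\log s-\tfrac12(s-r)^2,\qquad I(r)=\int_0^\infty e^{L_r(s)}\,ds.$$
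In polar coordinates, $w_d(r)=I(r)/I(0)$, and $R$ has density $r^ne^{-r^2/2}/I(0)$.

The maximizer of $L_r$ is $s_r=(r+\sqrt{r^2+4n})/2$, and $L_r''(s)=-1-n/s^2\le-1$. Thus $e^{L_r(s_r+x)-L_r(s_r)}\le e^{-x^2/2}$. By dominated convergence, whenever $s_r/\sqrt n\to\bar s$,
$$I(r)\sim e^{L_r(s_r)}\sqrt{\frac{2\pi}{1+\bar s^{-2}}}.\tag{6}$$

We have $p_d=\int_0^\infty q(r)\,dr$, where $q(r)=r^ne^{-r^2/2}/I(r)$. Let $F(r)=n\log r-r^2/2-L_r(s_r)$. Then
$$F'(r)=\frac nr-s_r,\qquad F''(r)=-\frac n{r^2}-\frac1{1+n/s_r^2}.$$
At $r_0=\sqrt{n/2}$ we find $s_{r_0}=2r_0$, $F(r_0)=-n\log2$ and $F'(r_0)=0$. Also $F''(r_0+x)\to-8/3$ uniformly for bounded $x$. Applying (6) with $\bar s=\sqrt2$ gives
$$2^nq(r_0+x)\to\sqrt{\frac3{4\pi}}\;e^{-4x^2/3}.$$

The function $q(r)=r^n/\int_0^\infty s^ne^{-s^2/2+rs}ds$ is log-concave, because its denominator is log-convex. Convergence at $x=-1,0,1$ therefore yields a common bound $c\,e^{-|x|}$ on the left side for large $n$. Integrating gives $2^np_d\to3/4$, which is the first claim.

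For the second claim, $R/\sqrt n\to1$ and hence $s_R/\sqrt n\to\varphi$ in probability, while $s_0=\sqrt n$. By (6),
$$\frac1n\log W\to\log\varphi-\frac{(\varphi-1)^2}2+\frac12=\log\varphi+\frac1{2\varphi}.$$
Given $W$, the variable $C_\infty$ is geometric with mean $W$, and $W\to\infty$ in probability. So $C_\infty/W$ converges in law to a unit exponential variable, and $d^{-1}\log(C_\infty/W)\to0$ in probability. □

## C Proof for Growing Parameter Sets

**Fact 3 ([21, Theorem 7.1]).** *Let $\mu$ be a continuous stationary centered Gaussian process on $\mathbb R^d$. Suppose that its covariance is less than $1$ away from the origin and equals $1-\frac12\theta^\top\Lambda\theta+o(|\theta|^2)$ near it, with $\Lambda$ positive definite. Then, for some $c>0$,*
$$\Pr\Big(\max_{[0,1]^d}\mu\ge x\Big)\sim c\,x^d\,\Psi(x)\qquad\text{as }x\to\infty.$$

**Proof of Theorem 3.** Take $\theta^*=0$, and choose $\ell$ such that $\rho(\theta)=0$ for $|\theta|\ge\ell$. If $\rho(\theta)=1$ for some $\theta\ne0$, stationarity would give $\rho(m\theta)=1$ for every integer $m$, which is impossible. So Fact 3 applies, and Assumption 1 holds on the closed ball $\Theta_0$ of radius $\ell$.

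Use the construction of Appendix A, with $Y_j$ defined on all of $\mathbb R^d$. Outside $\Theta_0$ we have $\mu_j=Y_j$, and there these processes have the law of $\mu$ and are independent of $(\Gamma_i)$. Since $\Psi(u)=\Gamma_1/\Gamma_{K+1}$, almost surely
$$K\Psi(u)\to\Gamma_1,\qquad V_Ku^d\Psi(u)\sim2^{d/2}\Gamma_1\lambda_K.\tag{7}$$

*(a)* Cover $\Theta$ by at most $2^dV_K$ unit cubes. Given $(\Gamma_i)$, the probability that $\mu_1$ reaches $u$ on $\Theta\setminus\Theta_0$ is $O(V_Ku^d\Psi(u))$ by Fact 3. This tends to zero by (7).

By Lemma 2, the level set of $\mu_1$ in $\Theta_0$ shrinks to the origin, so it eventually lies in $\Theta$. With probability tending to one, the parameter sets $\Theta$ and $\Theta_0$ therefore give the same $\Theta^*$. Condition (1) and the coefficients in Facts 1 and 2 depend only on the mean functions on $\Theta^*$. Hence the conclusions for $\Theta_0$ carry over.

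*(b)* Here $V_K\to\infty$. For some $c'>0$, choose at least $c'V_K$ unit cubes in $\Theta$ at distance more than $\ell$ from each other and from the origin. Call a cube *hit* if $\mu_1$ is below $u$ at its center and reaches $u$ somewhere in it.

Given $(\Gamma_i)$, the cubes are hit independently, each with probability at least $((c+o(1))u^d-1)\Psi(u)$. By (7), the number $H$ of hit cubes tends to infinity in probability.

Every hit cube meets $\Theta^*$. Select the lexicographically first point of $\Theta^*$ in each. Given $(\Gamma_i)$ and $Y_1$, the values of the other arms at these points are independent standard normals. So each arm $j\ge2$ independently exceeds $u$ at one of them with probability
$$1-(1-\Psi(u))^H\ge\tfrac12\min\{1,H\Psi(u)\}.$$
Every such arm is strictly competitive. Their number is conditionally binomial, and by (7) its conditional mean tends to infinity in probability. Fact 2 gives the last statement. □

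## D Proofs for Linear Rewards

Let $\beta$ be the angle between $x_1$ and $\theta^*$, and let $\omega_k$ be the angle between $x_1$ and $x_k$. The level set of arm 1 through $\theta^*$ consists of the unit vectors at angle $\beta$ from $x_1$. The maximum of $\langle x_k,\cdot\rangle$ on this set is $|x_k|\cos(\omega_k-\beta)$. Since the set contains $\theta^*$, (1) shows that arm 1 is uniquely optimal and $C=1$ if and only if
$$|x_k|\cos(\omega_k-\beta)<|x_1|\cos\beta\qquad\text{for all }k\ge2.\tag{8}$$
For unit vectors, (8) says that $\omega_k>2\beta$ for all $k\geq2$.

**Proof of Theorem 4.** For a feature $x$ at angle $\omega$ from a fixed direction, set $Z=|x|\cos^2(\omega/2)$. By rotation invariance, $\omega$ is independent of $|x|$ and has density $\kappa\sin^{d-1}\omega$ on $(0,\pi)$, where $\kappa$ is a normalizing constant. The distribution function $F_Z$ of $Z$ is therefore continuous and does not depend on the direction.

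For all $\omega$ and $\beta$,
$$\cos(\omega-\beta)\cos\beta=\frac{\cos\omega+\cos(\omega-2\beta)}2\le\cos^2(\omega/2).$$
Hence (8) holds whenever $\beta<\pi/2$ and $|x_k|\cos^2(\omega_k/2)<|x_1|\cos^2\beta$ for all $k\ge2$. Given $x_1$, the left sides of these inequalities are independent copies of $Z$. Summing over the $K$ choices of optimal arm,
$$\Pr(C=1)\ge K\,\mathbb E\int_0^{\pi/2}F_Z\big(|x_1|\cos^2\beta\big)^{K-1}\kappa\sin^{d-1}\beta\,d\beta.$$
Substitute $\beta=\omega/2$ and use $\sin(\omega/2)\ge\frac12\sin\omega$. This gives
$$\Pr(C=1)\ge2^{-d}K\,\mathbb E\big[F_Z(Z)^{K-1}\big]=2^{-d}.$$

For features uniform on $S^d$, (8) gives the exact formula
$$\Pr(C=1)=K\int_0^{\pi/2}(1-v(2\beta))^{K-1}dv(\beta)=2^{-d}\int_0^\pi\frac{K(1-v(\omega))^{K-1}}{\cos^{d-1}(\omega/2)}\,dv(\omega).$$
For fixed $\epsilon>0$, the range $\omega=2\beta\ge\epsilon$ contributes at most $K(1-v(\epsilon))^{K-1}\to0$. On $[0,\epsilon]$, the measure $K(1-v)^{K-1}dv$ has mass tending to one. Letting $\epsilon\to0$ gives the limit $2^{-d}$. □

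Let $m$ be the uniform probability measure on $S^d$. For a finite set $X$, let $U(X,t)$ be the union of the open caps of radius $t$ centered at its points. Put $\gamma=d/(d+1)$, so that $\gamma^d\ge1/e$. The next lemma uses two standard devices, averaging over rotations and volume comparison along rays.

**Lemma 3.** *Let $0<t\le\pi$.*

*(a) If the points of $X$ have pairwise angles at least $t$, then $|X|\le N(t)\,m(U(X,t))$.*

*(b) For every finite $X$, $m(U(X,t))\le e\,m(U(X,\gamma t))$. In particular, $v(t)\le e\,v(\gamma t)$.*

*Proof.* (a) Rotate a $t$-separated set of size $N(t)$ uniformly at random, delete its points in $U(X,t)$, and add $X$. The result is $t$-separated, so at least $|X|$ points were deleted. The expected number deleted is $N(t)\,m(U(X,t))$.

(b) Each Voronoi cell of $X$ is star-shaped about its center. In polar coordinates, a ray of length $l\le\pi$ in a cell contributes $\int_0^{\min(l,t)}\sin^{d-1}s\,ds$ to the volume of $U(X,t)$. Since $\sin(\gamma s)\ge\gamma\sin s$ on $[0,\pi]$,
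$$\int_0^{\min(l,\gamma t)}\sin^{d-1}s\,ds\ge\int_0^{\gamma\min(l,t)}\sin^{d-1}s\,ds\ge\gamma^d\int_0^{\min(l,t)}\sin^{d-1}s\,ds.$$
Integrate over directions and sum over cells. □

**Proof of Theorem 5.** By (8), the set of parameters with $C=1$ is the disjoint union of the open caps of radius $D_k/2$ around the $x_k$. Thus
$$\Pr(C=1)=\sum_kv(D_k/2).\tag{9}$$

For the lower bound, fix $t\le\tau$ and take a $t$-separated set of size $N(t)\ge2$. If a point has no neighbor at angle exactly $t$, move it toward its nearest neighbor until it first has one. This preserves separation and all existing contacts. After finitely many moves every $D_k$ equals $t$, and (9) equals $N(t)v(t/2)$.

For the upper bound, put $t_j=\tau\gamma^j$ and divide the arms into the classes
$$\mathcal X_j=\{x_k:t_j<D_k\le t_{j-1}\},\qquad j\ge1.$$
The class $\mathcal X_j$ is $t_j$-separated. Applying parts (b), (a) and (b) of Lemma 3 in turn,
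$$\sum_{x_k\in\mathcal X_j}v(D_k/2)\le e\,|\mathcal X_j|\,v(t_j/2)\le e\,\delta_d(\tau)\,m(U(\mathcal X_j,t_j))\le e^2\delta_d(\tau)\,m(U(\mathcal X_j,\gamma t_j)).\tag{10}$$

It remains to bound the overlap of the sets on the right. Suppose that a point lies in both $U(\mathcal X_i,\gamma t_i)$ and $U(\mathcal X_j,\gamma t_j)$, with $i<j$. Then some $x_k\in\mathcal X_i$ is within angle $\gamma(t_i+t_j)$ of another arm, so
$$t_i<D_k<\gamma(t_i+t_j).$$
This gives $\gamma^{j-i}>1/d$, and hence $j-i<(d+1)\log d$.

Every point of $S^d$ therefore lies in at most $1+(d+1)\log d$ of these sets. Summing (10) over $j$ and using (9) proves the upper bound. □
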